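\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{corollary}{\bf{Corollary}}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\FedCPU}{\texttt{FedCPU}}

\begin{document}

\title{Convergence of Compute-Update Federated Learning:\\ A Short Proof by Reordering the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Azimi-Abarghouyi and Varshney for compute-update federated learning, with the same constants and the same range of learning rates. We rearrange a communication round so that the gradient noise is added first. The round then consists of zero-mean perturbations and a single descent step, which accounts for all devices and all local iterations at once. The argument also covers a correlation between gradients and earlier noise that the original proof omits. As in the original analysis, the aggregate at the server is modeled as unbiased. We state this assumption explicitly and show by example that the theorem fails without it.
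\end{abstract}

\section{Introduction}
In federated learning (FL), devices run stochastic gradient descent (SGD) on their own data, and a server periodically averages the results \cite{mcmahan}. Over a wireless uplink, the channel itself can carry out the summation. The compute-update scheme \FedCPU{} of Azimi-Abarghouyi and Varshney \cite{fedcpu} does so with lattice codes: the server decodes one integer combination of the quantized updates, and the integers become the aggregation weights. The main result on this scheme \cite[Theorem~3]{fedcpu} bounds the optimality gap for any choice of weights, and the rule for selecting them is derived from that bound.

The proof in \cite{fedcpu} expands the loss around the global model. It then estimates the linear term, the drift of each device, and the quadratic term separately, over some twenty displayed formulas. Twice, it treats a sum of true gradients as uncorrelated with the corresponding sum of gradient noises. This is not valid in general, since each gradient depends on the noise of the earlier steps. Expanding the loss around a different point shortens the proof and closes this gap.

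\subsection{Prior Work}
Expansion around the global model was used by Zhou and Cong \cite{zhou}, under nearly the same learning-rate condition but with noise terms larger by a factor of order $\tau$, the number of local steps. Local SGD with unbiased quantization is analyzed in \cite{fedpaq} and, under the Polyak--\L{}ojasiewicz (PL) inequality \cite{karimi}, in \cite{fedcom}. Adjustable weights for analog aggregation are treated in \cite{wafel}. Gradients and noise can be separated rigorously by $\|\bx+\by\|^2\le2\|\bx\|^2+2\|\by\|^2$, as in \cite{fradin}, at the price of larger constants.

Another approach follows the virtual average of the local models one step at a time \cite{stich,khaled}, in the manner of perturbed iterate analysis \cite{mania}. With learning rate $\mu$ and PL constant $\delta$, the usual one-step estimate then gives the factor $(1-\mu\delta)^\tau$ per round, which is weaker than the factor $1-\mu\tau\delta$ in \cite{fedcpu}. We know of no earlier complete proof with the constants of \cite{fedcpu}.

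Our tools are familiar. The use of an auxiliary point comes from \cite{mania,stich}, and the polarization of the linear term is standard and appears in \cite{fedcpu}. Regrouping SGD so that the noise precedes the gradient step was used for single steps in \cite{kleinberg}. The bound on the effect of a zero-mean perturbation is the basic estimate of randomized smoothing \cite{nesterov}. What we add is the choice of the auxiliary point.

\subsection{Key Contributions}
\textit{One Descent Step per Round:} We treat the pair (device, local step) as a random index and make one descent step along the mean gradient. The noise term and the quantization error of the theorem follow directly from smoothness. What remains is to expand one squared distance and complete one square. No separate estimate of the second moment of the aggregate is needed, and no recursion over local steps.

\textit{The Full Bound:} We obtain \cite[Theorem~3]{fedcpu} with its constants and learning-rate conditions unchanged, without convexity and without assuming that gradients are uncorrelated with earlier noise. The proof uses no result of \cite{fedcpu}.

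\textit{Role of the Assumptions:} Short examples show that the original expansion cannot yield these constants, and that the unbiasedness on which \cite{fedcpu} relies has to be assumed.

\section{System Model}
\subsection{Setup}
A server and $K$ devices minimize a differentiable loss $F:\mathbb{R}^s\to\mathbb{R}$ with minimum value $F^*$. Round $t\in\{0,\ldots,T-1\}$ has a given learning rate $\mu_t>0$ and a given nonzero vector $\ba_t$ of $K$ non-negative integers. Device $k$ has the weight $p_{k,t}=a_{k,t}/\mathbf{1}^\top\ba_t$.

\subsection{Learning Algorithm}
Each device starts from the global model, $\bw_{k,t,0}=\bw_{\text{G},t}$, and makes $\tau$ steps with mini-batches of size $B$:
\begin{align}
\bw_{k,t,i+1}=\bw_{k,t,i}-\mu_t\bigl(\nabla F(\bw_{k,t,i})+\bn_{k,t,i}\bigr),\qquad i=0,\ldots,\tau-1.
\end{align}
Here $\bn_{k,t,i}$ is the error of the mini-batch gradient. The update of device $k$ is $\Delta\bw_{k,t}=\bw_{k,t,\tau}-\bw_{\text{G},t}$.

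\section{FedCPU: Compute-Update Scheme}
We recall the part of \cite[Section~III]{fedcpu} that gives the theorem its meaning, omitting $t$ where possible.

\subsection{Transmission Scheme}
Let $Q_\Lambda$ be the nearest-point quantizer of a lattice $\Lambda$ with second moment $\sigma_\text{q}^2$ per dimension. Let $\vartheta_k$ and $\sigma_k$ be the mean and standard deviation of the entries of $\Delta\bw_k$. Device $k$ sends a scaled copy of
$\boldsymbol\lambda_k=Q_\Lambda\bigl((\Delta\bw_k-\vartheta_k\mathbf{1})/\sigma_k+\mathbf{d}_k\bigr)$.
The dithers $\mathbf{d}_k$ are independent, uniform on the Voronoi region, and known to the server.

\subsection{Aggregation Scheme}
When decoding succeeds, the server obtains $\sum_k a_k\boldsymbol\lambda_k$ and adds
$\sum_k p_k\bigl((\boldsymbol\lambda_k-\mathbf{d}_k)/\eta+\vartheta_k\mathbf{1}\bigr)$
to the global model. The factor chosen in \cite{fedcpu} is $\eta_\text{opt}=(1+\sigma_\text{q}^2)\|\ba\|^2/\sum_k a_k^2\sigma_k$. The aggregation error $\beps_t$ and the quantization mean squared error are defined by
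\begin{align}
\bw_{\text{G},t+1}=\bw_{\text{G},t}+\sum_{k=1}^K p_{k,t}\Delta\bw_{k,t}+\beps_t,
\qquad \text{QMSE}_t(\ba_t)=\E\|\beps_t\|^2 .
\end{align}
Under its signal model, \cite{fedcpu} evaluates the QMSE in closed form. The convergence proof, there and here, uses only the definition.

\section{Convergence Analysis}
The first three assumptions are those of \cite{fedcpu}. The second includes the independence across devices that is used in the proof there.

\textbf{Assumption 1 (Lipschitz-Continuous Gradient):} For some $L>0$ and all $\bx,\by$, we have $\|\nabla F(\bx)-\nabla F(\by)\|\le L\|\bx-\by\|$.

\textbf{Assumption 2 (Gradient Variance Bound):} Given everything that precedes local step $i$ of round $t$, the noises $\bn_{1,t,i},\ldots,\bn_{K,t,i}$ are independent, with mean zero and second moments at most $\sigma_\text{g}^2/B$.

\textbf{Assumption 3 (PL Inequality):} For some $\delta\ge0$ and all $\bx$, we have $\|\nabla F(\bx)\|^2\ge2\delta(F(\bx)-F^*)$.

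In addition, \cite{fedcpu} takes the aggregate to be unbiased, and its proof discards the inner products of $\beps_t$ with the global gradient and with the local updates. We record this in the standard conditional form, as in \cite{fedpaq,fedcom}. Remark~\ref{rem:bias} explains why it is needed.

\textbf{Assumption 4 (Unbiased Aggregation):} The error $\beps_t$ has mean zero given the earlier rounds and the local computations of round $t$.

\begin{theorem}[{\cite[Theorem~3]{fedcpu}}]\label{thm}
Suppose that Assumptions 1--4 hold, that there is no decoding error, and that every round satisfies $1-\frac{L^2\mu_t^2}{2}\tau(\tau-1)-L\mu_t\tau\ge0$ and $1-\mu_t\tau\delta\ge0$. Then
\begin{align}\label{main}
\E F(\bw_{\text{G},T})-F^*\le\Biggl(\prod_{t=0}^{T-1}c_t\Biggr)\bigl(\E F(\bw_{\text{G},0})-F^*\bigr)
+\sum_{t=0}^{T-1}\Bigl(b_t+\frac L2\mathcal{L}_t(\ba_t)\Bigr)\prod_{i=t+1}^{T-1}c_i,
\end{align}
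where
\begin{align}
c_t=1-\mu_t\tau\delta,\qquad
b_t=\frac{L^2\mu_t^3}{2}\,\frac{\tau(\tau-1)}{2}\,\frac{\sigma_\text{g}^2}{B},\qquad
\mathcal{L}_t(\ba_t)=\mu_t^2\frac{\sigma_\text{g}^2}{B}\tau\frac{\|\ba_t\|^2}{(\mathbf{1}^\top\ba_t)^2}+\text{QMSE}_t(\ba_t).
\end{align}
\end{theorem}
\begin{IEEEproof}
The complete argument is in Appendix~\ref{app}.
\end{IEEEproof}

Taking $\ba_t=\mathbf{1}$ and $\beps_t=\mathbf{0}$ recovers \cite[Corollary~1]{fedcpu}.

\begin{corollary}
Under Assumptions 1--3 and the same learning-rate conditions, error-free averaging with equal weights satisfies \eqref{main} with $\mathcal{L}_t=\mu_t^2\sigma_\text{g}^2\tau/(BK)$.
\end{corollary}

\begin{remark}
The descent step starts from a point that differs from the global model in two ways. First, it already contains the averaged noise of the first $\tau-1$ steps, so the descent step involves true gradients only. Second, it is shifted by a small fraction of the device's own deviation from that averaged noise. This shift averages to zero over the devices and is removed afterwards, like a subtractive dither. Its cost is quadratic in the fraction, while the gain from starting nearer to the local models is linear. The gain pays for the correlation between gradients and noise.
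\end{remark}

\begin{remark}\label{rem:gap}
The quadratic upper bound at the global model, with which the proof in \cite{fedcpu} begins, cannot give \eqref{main}. Let $F(x)=-x^2/2$ for $|x|\le1$ and $F(x)=(|x|-2)^2/2-1$ otherwise, so that $L=1$ and $\delta=0$. Take $K=1$, $\tau=2$, $\mu=1/4$, no quantization, and independent fair signs $n_0,n_1$ as noise. Starting from $0$, the update is $X=-\mu((1+\mu)n_0+n_1)$. The quadratic bound on the expected increase of $F$ is
$\frac12\E X^2=\frac{\mu^2}{2}(2+2\mu+\mu^2)$.
This already exceeds $b_0+\frac12\mathcal{L}_0=\frac{\mu^2}{2}(2+\mu)$.
\end{remark}

\begin{remark}\label{rem:bias}
The error of a dithered lattice quantizer is uniform on the Voronoi region and independent of the input \cite{zamir}. Assumption~4 therefore holds exactly if the devices normalize by a common scale $\sigma$ and $\eta=1/\sigma$. For $\eta_\text{opt}$, which shrinks the aggregate, it is an idealization, and \eqref{main} can fail without it. Take $F(\bw)=\|\bw\|^2/2$ on $\mathbb{R}^2$, $L=\delta=K=\tau=T=1$, $\sigma_\text{g}=0$, $\mu_0=1/2$, $\bw_{\text{G},0}=(1,-1)^\top$, and $\Lambda=6\mathbb{Z}^2$. Then $\sigma_\text{q}^2=3$, $\eta_\text{opt}=8$, and $\bw_{\text{G},1}=(7\bw_{\text{G},0}+\mathbf{e})/8$ with $\mathbf{e}$ uniform on $[-3,3]^2$. The QMSE is $3/8$, so \eqref{main} would read $13/16\le11/16$.

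Nor is it enough for the error to have mean zero and be orthogonal to the update in expectation. In Remark~\ref{rem:gap}, add a coordinate with loss $y^2/2$ and noises $\kappa n_0,\kappa n_1$, and let $Y$ be its update. The error $\beps=(-X,\,Y\,\E X^2/\E Y^2)$ has both properties. Yet the loss increases on average by $\frac12(\E X^2+\E Y^2+\E\|\beps\|^2)$, which violates \eqref{main} for small $\kappa>0$.
\end{remark}

\section{Conclusions}
We proved the convergence bound of \FedCPU{} with its original constants by writing each round as one descent step between zero-mean perturbations. The proof is shorter than the original and accounts for the dependence of gradients on earlier noise. It uses neither the lattice structure nor the integrality of the coefficients, so it applies to any unbiased weighted average of local SGD updates under Assumptions 1--3.

\appendices
\section{Proof of Theorem \ref{thm}}\label{app}
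Dividing $F$ and the noises by $L$ and multiplying $\mu_t$ by $L$ preserves the iterates and divides both sides of \eqref{main} by $L$. We may thus assume $L=1$. For $f=2(F-F^*)$, Assumptions 1 and 3 give
\begin{align}\label{smooth}
\bigl|f(\bx+\mathbf{h})-f(\bx)-2\nabla F(\bx)^\top\mathbf{h}\bigr|\le\|\mathbf{h}\|^2,
\qquad \|\nabla F(\bx)\|^2\ge\delta f(\bx).
\end{align}
In particular, a perturbation $\mathbf{h}$ with mean zero given $\bx$ changes $\E f(\bx)$ by at most $\E\|\mathbf{h}\|^2$, in either direction.

Fix a round, condition on the earlier ones, and omit $t$. Let $\bw$ and $\bw^+$ be the old and new global models. Put $\gamma=\mu\tau$, $m=\tau(\tau-1)/2$, $\rho=\mu^2m$, $\nu=\mu^2\sigma_\text{g}^2/B$, and $q=\sum_kp_k^2$. The hypotheses give $0\le c\le1$ and $\gamma\le1-\rho$, and hence $\rho\le\gamma^2/2\le1/2$. It suffices to prove
\begin{align}\label{round}
\E f(\bw^+)\le cf(\bw)+\tau q\nu+\E\|\beps\|^2+\mu m\nu .
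\end{align}
Indeed, after averaging over the earlier rounds, the last three terms sum to $\mathcal{L}(\ba)+2b$, and iterating over $t$ gives \eqref{main}.

Let $\bg_{k,i}=\nabla F(\bw_{k,i})$, $\bG_{k,i}=\mu\sum_{j<i}\bg_{k,j}$, and $\bN_{k,i}=\mu\sum_{j<i}\bn_{k,j}$, so that $\bw_{k,i}=\bw-\bG_{k,i}-\bN_{k,i}$. Let $\bar\bN_i=\sum_kp_k\bN_{k,i}$. Distinct noises are uncorrelated by Assumption~2, so for $i\le l$,
\begin{align}\label{moments}
\E\|\bar\bN_l-\bar\bN_i\|^2\le(l-i)q\nu,\qquad
\sum_kp_k\E\|\bN_{k,i}-\bar\bN_i\|^2=\sum_kp_k(1-p_k)\E\|\bN_{k,i}\|^2\le i(1-q)\nu .
\end{align}
Now draw an index $(k,i)$, $0\le i<\tau$, with probability $p_k/\tau$, independently of everything else. We drop the subscripts of quantities evaluated at this index, and $\E$ also averages over it. Define
\begin{align}
\bar\bg=\frac1\tau\sum_{k}\sum_{i<\tau}p_k\bg_{k,i},\qquad
\hat\bg=\bg-\bar\bg,\qquad
\bu_{k,i}=\frac{\bN_{k,i}-\bar\bN_i}{1+\gamma/3},\qquad
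\bz=\bw-\bar\bN_{\tau-1},\qquad
\bv=\bz-\frac\gamma3\bu .
\end{align}
For every outcome of the noises, $\hat\bg$ averages to zero over the index, and $\sum_kp_k\bu_{k,i}=\mathbf{0}$ for each $i$. We follow the path $\bw\to\bv\to\bv-\gamma\bar\bg\to\bw^+$.

\textit{1) The perturbations:} The moves $\bw\to\bz$ and $\bz\to\bv$ have mean zero. Next, the point $\by=\bz-\gamma\bar\bg$ is determined before the last mini-batches are drawn. By Assumptions 2 and 4, $\bw^+=\by-(\bar\bN_\tau-\bar\bN_{\tau-1})+\beps$ therefore results from $\by$ by two successive zero-mean perturbations. The point $\bv-\gamma\bar\bg=\by-\frac\gamma3\bu$ is also a zero-mean perturbation of $\by$. Hence \eqref{smooth} and \eqref{moments} give
\begin{align}\label{perturb}
\E f(\bv)\le f(\bw)+(\tau-1)q\nu+\frac{\gamma^2}{9}\E\|\bu\|^2,\qquad
\E f(\bw^+)\le\E f(\bv-\gamma\bar\bg)+q\nu+\E\|\beps\|^2+\frac{\gamma^2}{9}\E\|\bu\|^2 .
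\end{align}

\textit{2) The descent step:} Apply \eqref{smooth} at $\bv$ with $\mathbf{h}=-\gamma\bar\bg$, and write the linear term using
\begin{align*}
-2\nabla F(\bv)^\top\bar\bg=\|\nabla F(\bv)-\bg\|^2-\|\nabla F(\bv)\|^2-\|\bg\|^2+2\nabla F(\bv)^\top\hat\bg .
\end{align*}
With $\br_i=\bar\bN_{\tau-1}-\bar\bN_i$, we have $\bv-\bw_{k,i}=\bu+\bG-\br$, so the first term on the right is at most $\|\bu+\bG-\br\|^2$. The second is at most $-\delta f(\bv)$. In the last, we may subtract $\nabla F(\bz)$ from $\nabla F(\bv)$ without changing the expectation, because $\bz$ does not depend on the index. This difference has norm at most $\frac\gamma3\|\bu\|$. Thus
\begin{align}\label{descent}
\E f(\bv-\gamma\bar\bg)\le c\,\E f(\bv)+\gamma R,\qquad
R=\E\Bigl\{\|\bu+\bG-\br\|^2-\|\bg\|^2+\gamma\|\bar\bg\|^2+\frac{2\gamma}{3}\|\bu\|\|\hat\bg\|\Bigr\}.
\end{align}

\textit{3) Completing the square:} The vector $\br_i$ contains only noise from step $i$ onward, so it is uncorrelated with $\bu_{k,i}+\bG_{k,i}$. The Cauchy--Schwarz inequality gives $\|\bG_{k,i}\|^2\le\mu^2i\sum_{j<\tau}\|\bg_{k,j}\|^2$, and so $\E\|\bG\|^2\le\rho\,\E\|\bg\|^2$. Since $\bu_{k,i}$ is a martingale in $i$, we have $\E\{\bu_{k,i}^\top\bg_{k,j}\}=\E\{\bu_{k,j}^\top\bg_{k,j}\}$ for $j<i$. Summing over these pairs yields $\E\{\bu^\top\bG\}=\E\{\ell\,\bu^\top\bg\}=\E\{\ell\,\bu^\top\hat\bg\}$, where $\ell_i=\mu(\tau-1-i)$. Finally, $\E\|\bg\|^2=\E\|\bar\bg\|^2+\E\|\hat\bg\|^2$. Therefore
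\begin{align}\label{square}
R&\le\E\Bigl\{\|\br\|^2+\|\bu\|^2+2\Bigl(\ell+\frac\gamma3\Bigr)\|\bu\|\|\hat\bg\|-(1-\rho)\|\hat\bg\|^2-(1-\rho-\gamma)\|\bar\bg\|^2\Bigr\}\nonumber\\
&\le\E\Bigl\{\|\br\|^2+\Bigl(1+\frac{(\ell+\gamma/3)^2}{1-\rho}\Bigr)\|\bu\|^2\Bigr\},
\end{align}
where we used $\gamma\le1-\rho$ and maximized over $\|\hat\bg\|$.

\textit{4) The constants:} By \eqref{perturb}, \eqref{descent}, and $0\le c\le1$, inequality \eqref{round} holds with $\gamma R+\frac{2\gamma^2}{9}\E\|\bu\|^2$ in place of $\mu m\nu$. The elementary sums $\sum_{i<\tau} i\ell_i=m\mu(\tau-2)/3\le m\gamma/3$ and $\sum_{i<\tau} i\ell_i^2=m\mu^2(\tau-1)(\tau-2)/6\le m\gamma^2/6$ give $\sum_{i<\tau} i(\ell_i+\gamma/3)^2\le m\gamma^2/2$. Inserting \eqref{moments} into \eqref{square}, we obtain
\begin{align}
\gamma R+\frac{2\gamma^2}{9}\E\|\bu\|^2\le\mu m\nu\left[q+(1-q)\,\frac{1+\frac{2\gamma}{9}+\frac{\gamma^2}{2(1-\rho)}}{(1+\gamma/3)^2}\right].
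\end{align}
The last fraction is at most $1$ exactly when $9\gamma\le8(1-\rho)+2\gamma(1-\rho)$. This holds because $1-\rho\ge\gamma$ and $1-\rho\ge1/2$. Hence \eqref{round} follows, and with it the theorem. \hfill\IEEEQEDclosed

\end{document}
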